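\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\qprob}{\mathsf{Q}}
\newcommand{\expec}{\mathsf{E}}
\newcommand{\EQ}{\expec^{\qprob}}
\newcommand{\dfn}{\, := \,}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\worst}{\overline{\Pi}}

\begin{document}

\title{\bf The price of estimation in fund models\\ beyond logarithmic utility}
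\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The price of estimation is the logarithm of the factor by which capital must be multiplied for a single strategy to match, in every candidate model, the best expected utility in that model. We study it in continuous, possibly incomplete and non-Markovian fund models, with bounded Sharpe ratios, bounded fund covariances, and a compact set of unknown exposures. With $|K|$ funds and horizon $T$, the price is at most $(|K|/2)\log T+O(1)$ for every utility whose relative risk aversion is bounded away from zero. To leading order, this is the worst-case loss of growth. For a general set of exposures with packing numbers $N(\eps)$, and any power utility other than the logarithm, the largest price over such markets is $\inf_\eps\{\log N(\eps)+sT\eps\}$, up to constants depending only on risk aversion. Here $s\geq T^{-1/2}$ bounds both the Sharpe ratio and twice the diameter of the set. The formula for growth has $T\eps^2$ in place of $sT\eps$. Hence, with many funds, the loss of growth can understate the price of estimation by a power of the horizon.
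\end{abstract}

\newpage
\section*{Introduction}

\subsection*{Discussion and contributions}

This paper asks how much a risk-averse investor must pay for not knowing expected returns. The setting is that of \emph{fund models}, in which the growth-optimal portfolio is an unknown combination of known funds, indexed by a set $K$.

\citet{KKR2022} found that the loss of growth from estimating this combination is governed by the number of funds. It equals $|K|/2$ per window under local estimation. Under Bayesian updating with constant covariances and a history of length $T_0$, it equals $(|K|/2)\log(1+T/T_0)$ over a horizon $T$. They also point out that growth-optimal investment is too volatile for practical use. This leaves open whether their law applies to the more cautious investors who would not hold that portfolio.

The difficulty is that only the logarithm gives a local problem. Other investors hedge changes in investment opportunities. In a general market their optimal strategies have no explicit form, and need not be spanned by the funds. Moreover, their expected utility can be dominated by events whose probability is exponentially small in $T$, so accuracy of an estimator on typical paths says little.

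We measure the loss by the \emph{price of estimation} $\Pi$. This is the least $\lambda$ such that one strategy with initial capital $e^\lambda$ does as well, for every candidate exposure $\theta\in\Theta$, as an investor who has unit capital and knows $\theta$. We assume that $\Theta$ is compact with diameter $\rho$, that the integrated covariance matrix of the funds is at most $T$ times the identity, and that the integrated squared Sharpe ratio is at most $s^2T$, where $s\geq\max\{2\rho,T^{-1/2}\}$. No Markovian structure, ergodicity, or completeness is required. There are three main results.

First, the law survives as an upper bound. In every such market, with or without convex trading frictions, and for every utility with relative risk aversion bounded away from zero, Theorem~\ref{thm:upper} gives
\[
\Pi\leq\frac{|K|}{2}\log\Big(1+\frac{\rho sT}{|K|}\Big)+c|K|,
\]
where $c$ depends only on the bound for risk aversion. A buy-and-hold combination of cash and finitely many informed strategies achieves this; the combination depends on the utility and the horizon. If relative risk aversion is bounded below by a constant exceeding one, the bound $(|K|/2)\log T+O(1)$ also holds for unbounded Sharpe ratios, under moment conditions (Proposition~\ref{prop:unbounded}).

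Second, this bound is sharp. If $\Theta$ is a ball, then for every non-logarithmic power utility some complete market attains it up to a constant multiple of $|K|$ (Theorem~\ref{thm:lower}). The worst-case loss of growth obeys the same formula with $\rho^2$ in place of $\rho s$. Thus uncertainty is of second order for the logarithm and, in the worst market, of first order for every other power utility.

Third, we determine the order of the worst-case price for an \emph{arbitrary} compact set of exposures to finitely or infinitely many funds. Write $N(\eps)$ for the packing numbers of $\Theta$. For every non-logarithmic power utility, Theorem~\ref{thm:entropy} shows that the largest price over all markets is
\[
\inf_{\eps>0}\big\{\log N(\eps)+sT\eps\big\},
\]
up to multiplicative and additive constants that depend only on risk aversion. No convexity of $\Theta$ or regularity of $N$ is needed. For growth, $sT\eps$ is replaced by $T\eps^2$. For instance, for exposures in a Sobolev ellipsoid of smoothness $\beta$, the worst-case loss of growth has order $T^{1/(2\beta+1)}$, whereas the worst-case price for any other power utility has order $T^{1/(\beta+1)}$. In this worst-case sense, dimension reduction matters more than the growth criterion suggests. The lower bounds are attained in specially constructed markets, and estimation may be cheaper in a particular one.

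\subsection*{Related literature}

\citet{KS1996}, \citet{Brennan1998}, \citet{Barberis2000}, \citet{Xia2001}, and \citet{KZ2007} study parameter uncertainty for risk-averse investors in specific Gaussian models. \citet{BC1988} bound the growth gained from side information by a mutual information. The monetary value of information for other utilities is studied, for a given prior and in complete markets, by \citet{ABS2003}, \citet{CGS2013}, and \citet{CCF2020}. Our upper bounds hold for all parameter values simultaneously, and in incomplete markets.

Splitting capital among candidate strategies is the idea of \citet{Cover1991}; see \citet{Jamshidian1992} and \citet{CSW2019} for continuous time. Pathwise guarantees of this kind control expected utility when the informed optimal strategies belong to the benchmark family, such as the constantly rebalanced portfolios. With general hedging demands, no such regular family is available.

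For the logarithm, the price of estimation corresponds to redundancy in universal coding. The rate $(|K|/2)\log T$ and the entropy formula with $T\eps^2$ are known there: see \citet{CB1990}, \citet{YB1999}, and, for arbitrary sets of Gaussian means, \citet{Mourtada2023}. For power utility in a complete market, the price is a minimax R\'enyi divergence between tilted measures; compare \citet{BLP2020} and the myopic probabilities of \citet{GR2012}. \citet{YAV2018} find its exact asymptotics for independent observations on a finite alphabet, where tilting maps the parametric family onto itself. With stochastic investment opportunities the tilt can change the family substantially, and our lower bounds exploit this. We know of no earlier results of the above kind for general markets.

Two geometric lemmas underlie the proofs. The first bounds a sum of the type introduced by \citet{Shtarkov1987}, formed from posterior laws rather than likelihoods. It adapts the polytope approximation argument of \citet{Dudley1974} and \citet{BI1975}, in the parametrisation of \citet{Minty1962}. The second selects a large part of any separated set on which a Lipschitz convex function has well-separated tangent planes. It is related to the duality of metric entropy of \citet{AMS2004}, which yields many separated functionals but does not pair them with points through a convex function. Our proof combines the inequality of \citet{Fathi2018} with entropic transport to a Gaussian law; \citet{Liu2025} uses related information-constrained couplings to study Gaussian suprema.

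\subsection*{Structure of the paper}

Section~\ref{S:market} defines the markets and the price of estimation. Section~\ref{S:funds} bounds the price when there are finitely many funds, and Section~\ref{S:lower} constructs the markets in which it is largest. Section~\ref{S:entropy} treats arbitrary sets of exposures. Section~\ref{S:conclusion} closes the paper, and Appendix~\ref{A:technical} proves the geometric lemmas.

\section{Market and the price of estimation}\label{S:market}

Fix a horizon $T>0$ and a probability space with measure $\qprob$, carrying a filtration $\cF$ that satisfies the usual conditions and has $\cF(0)$ trivial. The excess returns $R\equiv(R_i;\,i\in I)$ are finitely many continuous $\qprob$-local martingales with covariation matrix $C$. For portfolios $x$ and $y$, that is, predictable $R$-integrable processes, write\footnote{The superscript $*$ stands for the transpose, and $\norm{\cdot}$ for the Euclidean or $\ell^2$ norm.}
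\[
R_x\dfn\int_0^\cdot x^*\ud R,\qquad C_{x,y}\dfn\int_0^\cdot x^*(\ud C)y,\qquad X_x\dfn\exp\Big(R_x-\frac12C_{x,x}\Big).
\]

The investor knows a portfolio $g$, possibly zero, and funds $f\equiv(f^k;\,k\in K)$, where $K$ is finite or countable. The candidates for the growth-optimal portfolio are
\[
\nu^\theta\dfn g+f\theta,\qquad\theta\in\Theta,
\]
where $\Theta\subseteq\ell^2(K)$ is a nonempty compact set of \textbf{exposures}, with diameter $\rho$. The funds are arbitrary processes, so they may incorporate predictive signals or functions of time. We assume that, almost surely,\footnote{For infinite $K$, the first bound is imposed on finitely supported $\theta$. It then defines $f\theta$ for all $\theta\in\ell^2(K)$, as a limit of square-integrable stochastic integrals.}
\begin{equation}\label{eq:bounds}
C_{f\theta,f\theta}(T)\leq T\norm{\theta}^2\quad(\theta\in\ell^2(K)),\qquad C_{\nu^\theta,\nu^\theta}(T)\leq s^2T\quad(\theta\in\Theta).
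\end{equation}
The first bound fixes the scale of the funds. The second says that the time average of the squared maximal Sharpe ratio is at most $s^2$. We always take $s$ large enough that
\begin{equation}\label{eq:standing}
\sigma\dfn s\sqrt T\geq1\qquad\text{and}\qquad\rho\leq s/2.
\end{equation}
In proofs we absorb a point of $\Theta$ into $g$, so that $0\in\Theta$ and $\norm\theta\leq\rho$ on $\Theta$.

Put $Z^\theta\dfn X_{\nu^\theta}(T)$. By \eqref{eq:bounds}, $\EQ[Z^\theta]=1$ and
\begin{equation}\label{eq:moments}
\EQ\big[(Z^\theta)^p\big]\leq\exp\big(p(p-1)\sigma^2/2\big),\qquad p\in\Real\setminus(0,1).
\end{equation}
Let $\prob^\theta$ have $\qprob$-density $Z^\theta$, and let $\expec^\theta$ be its expectation. Girsanov's theorem gives $\ud R=(\ud C)\nu^\theta+\ud M^\theta$ with a $\prob^\theta$-local martingale $M^\theta$; we write $M^\theta_x\dfn\int_0^\cdot x^*\ud M^\theta$. Thus $\nu^\theta$ is growth-optimal under $\prob^\theta$ and is spanned by $g$ and $f$. This is the property that characterises fund models in \citet[Proposition~2.1]{KKR2022}. Their rank conditions will not be needed.

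The terminal wealths attainable from unit capital form a set $\cX$ of nonnegative $\cF(T)$-measurable random variables. We require only that
\begin{equation}\label{eq:wealths}
\cX\text{ is convex},\qquad1\in\cX,\qquad\EQ[X]\leq1\ \text{ for }X\in\cX.
\end{equation}
This allows convex constraints, proportional transaction costs, and components of $R$ that are observed but not traded. Given $\Theta$, $s$, and $T$, a \textbf{market} is any choice of the filtered space and of $(R,f,g,\cX)$ satisfying \eqref{eq:bounds} and \eqref{eq:wealths}. It is \emph{unconstrained} if $\cX$ consists of the terminal values of all nonnegative processes of the form $1+R_x$. It is \emph{complete} if, in addition, $\cX$ contains every $\cF(T)$-measurable $Y\geq0$ with $\EQ[Y]=1$.

A utility is a concave, continuously differentiable $U:(0,\infty)\to\Real$ with $U'>0$, extended to zero by its limit. We assume that, for some $\alpha>0$,
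\begin{equation}\label{eq:RRA}
x\mapsto x^\alpha U'(x)\ \text{ is nonincreasing on }[1,\infty).
\end{equation}
For smooth $U$, this says that relative risk aversion is at least $\alpha$ on $[1,\infty)$. Set $q\dfn\max\{2,1/\alpha\}$, so that \eqref{eq:RRA} also holds with exponent $1/q$. Then $|U(x)|$ is at most a multiple of $x^{1-1/q}$ for $x\geq1$. By H\"older's inequality and \eqref{eq:moments}, the informed value
\[
u(\theta)\dfn\sup_{X\in\cX}\expec^\theta[U(X)]\geq U(1)
\]
is finite. The \textbf{price of estimation} is
\begin{equation}\label{eq:price}
\Pi\dfn\inf\big\{\lambda\geq0:\ \text{some }X\in\cX\text{ has }\expec^\theta[U(e^\lambda X)]\geq u(\theta)\text{ for all }\theta\in\Theta\big\}.
\end{equation}
For $\gamma>0$, we write $\Pi_\gamma$ when $U'(x)=x^{-\gamma}$, and $\worst_\gamma$ for the supremum of $\Pi_\gamma$ over all unconstrained markets.

\begin{remark}
The number $\Pi_\gamma$ is the minimax loss in the logarithm of the certainty equivalent, so $\Pi_\gamma/T$ is an equivalent annual fee. In particular, $\Pi_1$ is the minimax expected loss of growth.
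\end{remark}

\section{Fund models}\label{S:funds}

This section bounds the price of estimation by the number of funds. We first reduce the problem to a statement about posterior laws, in which optimal strategies no longer appear. That statement is then proved by convexity.

\subsection{The number of funds bounds the price}

\begin{thm}\label{thm:upper}
Let $K$ be finite. In every market, and for every utility satisfying \eqref{eq:RRA},
\[
\Pi\leq\frac{|K|}{2}\log\Big(1+\frac{\rho sT}{|K|}\Big)+\Big(5+\frac12\log q\Big)|K|.
\]
\end{thm}

The factor $1/2$ deserves comment. On typical paths, the log-likelihood has slope of order $\sqrt T$ near the true parameter, so a grid of $T^{|K|/2}$ points resolves it. On the rare paths that may dominate expected utility the slope has order $T$, which suggests $T^{|K|}$ points. However, a posterior law cannot be this sensitive to the data at all locations at once. Lemma~\ref{lem:envelope} quantifies this, uniformly over priors.

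\subsection{From posterior laws to portfolios}

For a finitely supported probability $\mu$ on $\Theta$, the posterior law at time $T$ is
\[
\widehat\mu(\theta)\dfn\frac{\mu(\theta)Z^\theta}{\sum_\eta\mu(\eta)Z^\eta}.
\]
In the next lemma, $K$ may be infinite.

\begin{lemma}\label{lem:transfer}
Let $U$ satisfy \eqref{eq:RRA}, and let $\lambda\geq0$. Suppose that for every finitely supported probability $\mu$ on $\Theta$ there is a nonrandom probability $w$ on its support such that
\begin{equation}\label{eq:envelope}
\prob^\theta\big[\widehat\mu(\theta)>e^\lambda w(\theta)\big]\leq e^{-8q^2\sigma^2}\qquad\text{whenever }\mu(\theta)>0.
\end{equation}
Then $\Pi\leq\lambda+\log4$.
\end{lemma}

\begin{proof}
Set $\delta\dfn U'(3)e^{-\sigma^2}/32$.

\emph{Step 1: cash compensates for a very rare total loss.} We claim that, for $\theta\in\Theta$, $Y\in\cX$, and any event $B$ with $\prob^\theta[B^c]\leq e^{-8q^2\sigma^2}$,
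\begin{equation}\label{eq:cash}
\expec^\theta[U(Y\ind B+3)]\geq\expec^\theta[U(Y\vee2)]+4\delta.
\end{equation}
Concavity gives $U(3)-U(2)\geq U'(3)$. For $y>3$, condition \eqref{eq:RRA} and $q\geq2$ give
\[
U(y)-U(3)\leq U'(3)\int_3^y(3/x)^{1/q}\ud x\leq4U'(3)y^{1-1/q}.
\]
Consequently,
\begin{equation}\label{eq:pointwise}
U(Y\ind B+3)-U(Y\vee2)\geq U'(3)\big(\ind{\{Y\leq2\}}-4Y^{1-1/q}\ind{B^c}\big).
\end{equation}
Since $\qprob[Y\leq2]\geq1/2$, the Cauchy--Schwarz inequality and \eqref{eq:moments} yield
\[
\prob^\theta[Y\leq2]\geq\frac{\qprob[Y\leq2]^2}{\EQ[1/Z^\theta]}\geq\frac{e^{-\sigma^2}}{4}.
\]
By H\"older's inequality with $\EQ[Y]\leq1$, and then Cauchy--Schwarz,
\begin{align*}
\expec^\theta\big[Y^{1-1/q}\ind{B^c}\big]&\leq\EQ\big[(Z^\theta)^q\ind{B^c}\big]^{1/q}\leq\Big(\EQ\big[(Z^\theta)^{2q-1}\big]\,\prob^\theta[B^c]\Big)^{1/(2q)}\\
&\leq e^{-3q\sigma^2}\leq e^{-\sigma^2}/32.
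\end{align*}
Taking expectations in \eqref{eq:pointwise} proves \eqref{eq:cash}.

\emph{Step 2: reduction to finitely many models.} The random variables $U(X\vee2)$ and $U(e^\lambda X+3)$, for $X\in\cX$, form a bounded subset of $L^{q/(q-1)}(\qprob)$. The map $\theta\mapsto Z^\theta$ is continuous in probability by \eqref{eq:bounds}, and hence in $L^q(\qprob)$ by \eqref{eq:moments}. By compactness, there is a finite $\Theta_0\subseteq\Theta$ with the following property. Each $\theta\in\Theta$ has some $\theta'\in\Theta_0$ such that the expectations of each of these random variables under $\prob^\theta$ and $\prob^{\theta'}$ differ by at most $\delta$.

Let $\mathcal Y$ be the set of $Y\in\cX$ with $\expec^\theta[U(Y)]\geq u(\theta)-\delta$ for some $\theta\in\Theta$. For $\eta\in\Theta_0$, choose $Y^\eta\in\mathcal Y$ that maximises $\expec^\eta[U(Y\vee2)]$ over $\mathcal Y$ to within $\delta$. Then
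\[
u(\theta)\leq\expec^{\theta'}\big[U(Y^{\theta'}\vee2)\big]+3\delta,\qquad\theta\in\Theta.
\]
It therefore suffices to find $X\in\cX$ such that
\begin{equation}\label{eq:finite}
\expec^\eta[U(e^\lambda X+3)]\geq\expec^\eta[U(Y^\eta\vee2)]+4\delta,\qquad\eta\in\Theta_0.
\end{equation}
Indeed, we then have $\expec^\theta[U(e^\lambda X+3)]\geq u(\theta)$ for all $\theta\in\Theta$. As $(e^\lambda X+3)/(e^\lambda+3)\in\cX$, this gives $\Pi\leq\log(e^\lambda+3)\leq\lambda+\log4$.

\emph{Step 3: minimax.} For probabilities $w$ and $\mu$ on $\Theta_0$, put $X^w\dfn\sum_\eta w(\eta)Y^\eta\in\cX$ and
\[
\Phi(w,\mu)\dfn\sum_\eta\mu(\eta)\,\expec^\eta\big[U(e^\lambda X^w+3)-U(Y^\eta\vee2)\big].
\]
Given $\mu$, take $w$ as in \eqref{eq:envelope}, and let $B^\eta\dfn\{\widehat\mu(\eta)\leq e^\lambda w(\eta)\}$. Then $e^\lambda X^w\geq\sum_\eta\widehat\mu(\eta)Y^\eta\ind{B^\eta}$. Since $U$ is increasing and concave,
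\[
U(e^\lambda X^w+3)\geq\sum_\eta\widehat\mu(\eta)\,U(Y^\eta\ind{B^\eta}+3).
\]
Multiply by $\sum_\eta\mu(\eta)Z^\eta$, take $\qprob$-expectations, and apply \eqref{eq:cash}. This gives $\Phi(w,\mu)\geq4\delta$, so $\min_\mu\max_w\Phi\geq4\delta$. The function $\Phi$ is continuous on a product of two simplices, concave in $w$, and linear in $\mu$. By the minimax theorem \citep{Sion1958}, $\max_w\min_\mu\Phi\geq4\delta$, which is \eqref{eq:finite}.
\end{proof}

We shall use the exponential martingale inequality: a continuous local martingale $M$ with $M(0)=0$ satisfies $\prob[M(T)>x,\ [M](T)\leq v]\leq e^{-x^2/(2v)}$. The unit sphere of $\Real^d$ has a $(1/2)$-net with at most $5^d$ points. Hence, for $\Real^d$-valued $M$,
\begin{equation}\label{eq:Bernstein}
\prob\big[\norm{M(T)}>x,\ [M](T)\leq v\,\id\big]\leq5^de^{-x^2/(8v)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
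If $\rho=0$, then \eqref{eq:envelope} holds with $\lambda=0$; so assume $\rho>0$. Write $d\dfn|K|$, and define the vector $\xi\dfn R_f(T)-C_{f,g}(T)$ and the matrix $\Gamma\dfn C_{f,f}(T)$. Then $0\leq\Gamma\leq T\,\id$, and
\begin{equation}\label{eq:likelihood}
Z^\theta=Z^0\exp\Big(\theta^*\xi-\frac12\theta^*\Gamma\theta\Big),\qquad\xi=\Gamma\theta+M^\theta_f(T).
\end{equation}
Apply \eqref{eq:Bernstein} with $v=T$ and $x=8qsT+4\sqrt{dT}$, and note that $\norm{\Gamma\theta}\leq\rho T\leq sT/2$. We obtain
\[
\prob^\theta\big[\norm\xi>L\big]\leq5^de^{-2d-8q^2\sigma^2}\leq e^{-8q^2\sigma^2},\qquad L\dfn9qsT+4\sqrt{dT}.
\]
By Lemma~\ref{lem:envelope}, condition \eqref{eq:envelope} holds with
\[
\lambda=d+d\log\Big(1+2\sqrt{(\rho L+\rho^2T)/d}\Big).
\]
Put $y\dfn\rho sT/d$. Since $\rho^2T/d\leq y/2$,
\[
(\rho L+\rho^2T)/d\leq9qy+4\sqrt{y/2}+y/2\leq10q(1+y).
\]
Hence $\lambda\leq d\log\big(8e\sqrt{q(1+y)}\big)$. Lemma~\ref{lem:transfer} and $\log(32e)<5$ complete the proof.
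\end{proof}

\begin{remark}
The strategy in the proof divides capital once, between cash and finitely many nearly optimal informed strategies. It never transfers money between these accounts, which is why convex frictions do not affect the bound.
\end{remark}

\begin{remark}
The relevant funds need not be known. Suppose that $K$ is finite and every $\theta\in\Theta$ has at most $k$ nonzero coordinates. Dividing capital equally among the $\binom{|K|}{k}$ submodels shows that Theorem~\ref{thm:upper} holds with $k$ in place of $|K|$, at the additional price $\log\binom{|K|}{k}$.
\end{remark}

\subsection{Unbounded Sharpe ratios}

For investors more risk averse than the logarithm, moment conditions can replace \eqref{eq:bounds} and \eqref{eq:standing}. Those below hold, for example, if $R$ is a $\qprob$-Brownian motion and $f,g$ are affine in a scalar Ornstein--Uhlenbeck predictor that is mean-reverting under $\qprob$ and every $\prob^\theta$; compare \citet{KO1996}.

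\begin{proposition}\label{prop:unbounded}
Let $K$ be finite and $T\geq1$, and let $U$ satisfy \eqref{eq:RRA} with $\alpha>1$. In place of \eqref{eq:bounds} and \eqref{eq:standing}, suppose that there are $\beta,c_0>0$ such that, for all $\theta\in\Theta$,
\[
\EQ[Z^\theta]=1,\qquad\EQ\big[C_{\nu^\theta,\nu^\theta}(T)\big]\leq c_0T,\qquad\expec^\theta\big[e^{\beta\,\trace\,C_{f,f}(T)}\big]\leq e^{c_0T}.
\]
Then $\Pi\leq(|K|/2)\log T+c$, where $c$ depends only on $\alpha$, $\beta$, $c_0$, $\rho$, and $|K|$.
\end{proposition}

\begin{proof}
We revisit the proof of Lemma~\ref{lem:transfer}, with $\delta\dfn U'(3)e^{-c_0T}/32$. Now $\sup U-U(3)\leq3U'(3)/(\alpha-1)$, so $4Y^{1-1/q}$ may be replaced by $3/(\alpha-1)$ in \eqref{eq:pointwise}. The relative entropy of $\qprob$ with respect to $\prob^\theta$ is $\EQ[-\log Z^\theta]\leq c_0T/2$. The data processing inequality gives
\[
-\qprob[Y\leq2]\log\prob^\theta[Y\leq2]\leq c_0T/2+\log2,
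\]
and hence $\prob^\theta[Y\leq2]\geq e^{-c_0T}/4$. Thus \eqref{eq:cash} holds whenever $\prob^\theta[B^c]\leq p_T\dfn(\alpha-1)e^{-c_0T}/24$. In Step~2, the random variables are uniformly bounded, and $\theta\mapsto Z^\theta$ is continuous in $L^1(\qprob)$ by \eqref{eq:likelihood} and Scheff\'e's lemma. Step~3 is unchanged. So Lemma~\ref{lem:transfer} holds with $p_T$ on the right-hand side of \eqref{eq:envelope}.

By Markov's inequality and \eqref{eq:Bernstein}, for $a>0$,
\[
\prob^\theta\big[\trace\,\Gamma>aT\ \text{ or }\ \norm{M^\theta_f(T)}>aT\big]\leq e^{(c_0-\beta a)T}+5^{|K|}e^{-aT/8}.
\]
Choose $a$ so that the right-hand side is at most $p_T$ for all $T\geq1$. The result follows from Lemma~\ref{lem:envelope}, with $aT$ in place of $T$ and $L=(1+\rho)aT$. (If $\rho=0$, take $\lambda=0$.)
\end{proof}

\section{Markets in which estimation is most expensive}\label{S:lower}

We now turn to lower bounds for power utility. The markets used here have two periods. The unknown exposures affect returns only in the first. In the second, the Sharpe ratio is a known function of what happened in the first.

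\subsection{Framework}\label{SS:framework}

Let $R$ be a one-dimensional $\qprob$-Brownian motion in its augmented natural filtration, with unconstrained trading. This market is complete. Take functions $(e_k;\,k\in K)$ that are orthonormal in $L^2[0,T]$ and vanish on $(T/2,T]$. For an $\cF(T/2)$-measurable random variable $b$ with values in $[0,s]$, set
\[
f^k\dfn\sqrt T\,e_k,\qquad g\dfn b\,\ind{(T/2,T]}.
\]
Since $\norm\theta\leq s/2$ on $\Theta$, the bounds \eqref{eq:bounds} hold. The random variables $G(v)\dfn R_{fv}(T)/\sqrt T$, for $v\in\ell^2(K)$, are $\cF(T/2)$-measurable. Under $\qprob$, they are jointly Gaussian and centred, with $\EQ[G(v)G(v')]=v^*v'$.

Fix $\gamma>0$, and set
\[
m\dfn\max\{2,\lceil1/\gamma\rceil\},\qquad\kappa\dfn\frac{2}{m(m-1)}\in(0,1].
\]
Given $\theta_1,\dots,\theta_n\in\Theta$, define the informed optimal wealths and their affinities by
\[
Y_i\dfn\frac{(Z^{\theta_i})^{1/\gamma}}{\EQ[(Z^{\theta_i})^{1/\gamma}]}\in\cX,\qquad A_{ij}\dfn\EQ\big[\sqrt{Y_iY_j}\big].
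\]
Small affinities mean that the informed investors spend their budgets on nearly disjoint events. An uninformed investor then has to pay for all of these events.

\begin{lemma}\label{lem:affinity}
For every $\gamma>0$, it holds that $\Pi_\gamma\geq\log n-\log\max_i\sum_jA_{ij}^\kappa$.
\end{lemma}

\begin{proof}
Let $\lambda$ and $X$ satisfy the condition in \eqref{eq:price}. As $Z^{\theta_i}$ is proportional to $Y_i^\gamma$, the inequality $\expec^{\theta_i}[U(e^\lambda X)]\geq\expec^{\theta_i}[U(Y_i)]$ says the following: under the probability $Y_i\,\ud\qprob$, the power mean of order $1-\gamma$ of $e^\lambda X/Y_i$ is at least one. (For $\gamma=1$, this is the geometric mean.) Power means increase with their order, and $1-\gamma\leq1-1/m$. Therefore
\[
e^{-\lambda(m-1)/m}\leq\EQ\big[Y_i^{1/m}X^{1-1/m}\big].
\]
Average over $i$, and use H\"older's inequality with $\EQ[X]\leq1$, to obtain
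\[
e^{-\lambda(m-1)}\leq\EQ\Big[\Big(\frac1n\sum_iY_i^{1/m}\Big)^m\Big]=\frac1{n^m}\sum_{i,j_2,\dots,j_m}\EQ\Big[Y_i^{1/m}\prod_{l=2}^mY_{j_l}^{1/m}\Big].
\]
Two more applications of H\"older's inequality bound the last expectation by
\[
\prod_{l=2}^m\EQ\big[(Y_iY_{j_l})^{1/m}\,Y_{j_l}^{1-2/m}\big]^{1/(m-1)}\leq\prod_{l=2}^mA_{ij_l}^\kappa.
\]
Hence $e^{-\lambda(m-1)}\leq\big(n^{-1}\max_i\sum_jA_{ij}^\kappa\big)^{m-1}$.
\end{proof}

To compute the affinities, put $x(\theta)\dfn\sqrt T\theta/\gamma$. Then $(Z^\theta)^{1/\gamma}$ is a constant multiple of $e^{G(x(\theta))}X_g(T)^{1/\gamma}$, and
\begin{equation}\label{eq:weight}
\EQ\big[X_g(T)^{1/\gamma}\,\big|\,\cF(T/2)\big]=\exp\Big(\frac{(1-\gamma)b^2T}{4\gamma^2}\Big).
\end{equation}
Let $h$ be any positive constant multiple of the random variable in \eqref{eq:weight}. Let $\widetilde\expec^\theta$ denote expectation under the probability with $\qprob$-density $\exp(G(x(\theta))-\norm{x(\theta)}^2/2)$. Conditioning on $\cF(T/2)$ gives
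\begin{equation}\label{eq:affinity}
A_{ij}=\exp\Big(-\frac{T\norm{\theta_i-\theta_j}^2}{8\gamma^2}\Big)\,\frac{\widetilde\expec^{(\theta_i+\theta_j)/2}[h]}{\big(\widetilde\expec^{\theta_i}[h]\,\widetilde\expec^{\theta_j}[h]\big)^{1/2}}.
\end{equation}
For the logarithm, $h$ is constant whatever $b$ is, and the last factor equals one.

\subsection{The effect of future investment opportunities}

For $\gamma\neq1$, the choice of $b$ controls $h$. An investor with $\gamma>1$ cares most about first-period outcomes that are followed by a low Sharpe ratio, and one with $\gamma<1$ about those followed by a high one. These outcomes may be unusual fund returns, whose probabilities are very sensitive to $\theta$. The next lemma arranges this according to a given family of affine functions.

\begin{lemma}\label{lem:design}
For each $\gamma\neq1$ there is $c_\gamma\in(0,1]$ with the following property. Let $\theta_1,\dots,\theta_n\in\Theta$, and let $a_1,\dots,a_n$ be affine functions on $\ell^2(K)$ with Lipschitz constants at most $c_\gamma sT$. Put $\Delta_{ki}\dfn a_i(\theta_i)-a_k(\theta_i)$. If all row and column sums of the matrix $(e^{-\Delta_{ki}})$ are at most $S$, then $b$ can be chosen so that
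\[
\Pi_\gamma\geq\log n-\log(3S^2).
\]
\end{lemma}

\begin{proof}
Write $(2/\kappa)a_k(\theta)=\beta_k+v_k^*x(\theta)$, where $\norm{v_k}\leq V\dfn2\gamma c_\gamma\sigma/\kappa$. Define
\[
\psi(\theta)\dfn\log\sum_ke^{2a_k(\theta)/\kappa},\qquad h_0\dfn\sum_k\exp\big(\beta_k+G(v_k)-\norm{v_k}^2/2\big).
\]
Adding a common constant to the $a_k$, we may assume that $\psi$ has minimum zero on the convex hull of $\theta_1,\dots,\theta_n$. On this hull, $\psi\leq V\sqrt T\rho/\gamma\leq V\sigma/(2\gamma)$. Gaussian integration gives
\[
\widetilde\expec^\theta[h_0]=e^{\psi(\theta)},\qquad\widetilde\expec^\theta[h_0^2]=\sum_{k,l}e^{2(a_k(\theta)+a_l(\theta))/\kappa}\,e^{v_k^*v_l}\leq e^{2\psi(\theta)+V^2}.
\]
Set $H\dfn\exp(V^2+V\sigma/(2\gamma))$ and $h\dfn(h_0\vee1)\wedge H$. Since $h_0-h_0^2/(4H)\leq h\leq h_0+1$, on the convex hull we have
\begin{equation}\label{eq:clip}
\frac34e^{\psi(\theta)}\leq\widetilde\expec^\theta[h]\leq2e^{\psi(\theta)}.
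\end{equation}

Note that $\log H=(4\gamma^2c_\gamma^2/\kappa^2+c_\gamma/\kappa)\sigma^2$. Choose $c_\gamma$, depending only on $\gamma$, so that $\log H\leq|1-\gamma|\sigma^2/(4\gamma^2)$. Define $b\geq0$ by requiring that \eqref{eq:weight} equal $h$ if $\gamma<1$, and $h/H$ if $\gamma>1$. Then $b$ is $\cF(T/2)$-measurable and $b\leq s$.

By \eqref{eq:affinity}, \eqref{eq:clip}, and $\psi(\theta_i)\geq2a_i(\theta_i)/\kappa$,
\[
A_{ij}\leq3\exp\Big(\psi\Big(\frac{\theta_i+\theta_j}2\Big)-\frac{\psi(\theta_i)+\psi(\theta_j)}2\Big)\leq3\sum_ke^{-(\Delta_{ki}+\Delta_{kj})/\kappa}.
\]
As $\kappa\leq1$, it follows that $\sum_jA_{ij}^\kappa\leq3\sum_ke^{-\Delta_{ki}}\sum_je^{-\Delta_{kj}}\leq3S^2$. Now apply Lemma~\ref{lem:affinity}.
\end{proof}

\subsection{The bound for fund models is sharp}

\begin{thm}\label{thm:lower}
Let $K$ be finite, $\Theta$ a ball of diameter $\rho>0$, and $\gamma\neq1$. Under \eqref{eq:standing}, there is a complete market in which
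\[
\Pi_\gamma\geq\frac{|K|}2\log\Big(1+\frac{\rho sT}{|K|}\Big)-c|K|,
\]
where $c$ depends only on $\gamma$.
\end{thm}

Call a set \emph{$\eps$-separated} if distinct points in it are at distance at least $\eps$. Let $\{\theta_1,\dots,\theta_n\}$ be a maximal $\eps$-separated subset of a ball of diameter $\rho$ in $\Real^d$. Comparing volumes shows that
\begin{equation}\label{eq:volume}
\Big(\frac\rho{2\eps}\Big)^d\leq n\leq\Big(1+\frac\rho\eps\Big)^d,
\end{equation}
and that at most $(2l+3)^d$ of the points lie within $(l+1)\eps$ of a given one. Therefore
\begin{equation}\label{eq:rows}
\sum_je^{-d\norm{\theta_i-\theta_j}^2/\eps^2}\leq\sum_{l\geq0}\big((2l+3)e^{-l^2}\big)^d\leq\Big(\sum_{l\geq0}(2l+3)e^{-l^2}\Big)^d\leq5^d.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d\dfn|K|$, $\tau\dfn c_\gamma sT/(2\rho)$, and $\eps^2\dfn d/\tau$. Take a maximal $\eps$-separated subset of $\Theta$, and set $a_k(\theta)\dfn\tau(2\theta_k^*\theta-\norm{\theta_k}^2)$. These functions have Lipschitz constants at most $c_\gamma sT$, and $\Delta_{ki}=\tau\norm{\theta_i-\theta_k}^2$. By \eqref{eq:rows}, Lemma~\ref{lem:design} applies with $S=5^d$. Together with \eqref{eq:volume}, it gives
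\[
\Pi_\gamma\geq\frac d2\log\frac{c_\gamma\rho sT}{8d}-\log(3\cdot25^d).
\]
This proves the claim when $\rho sT\geq d$. Otherwise, it follows from $\Pi_\gamma\geq0$.
\end{proof}

\section{Arbitrary sets of exposures}\label{S:entropy}

We now let $\Theta$ be any compact set, with $K$ finite or countable. Write $N(\eps)$ for the largest cardinality of an $\eps$-separated subset of $\Theta$, and define
\[
D_1\dfn\inf_{\eps>0}\big\{\log N(\eps)+sT\eps\big\},\qquad D_2\dfn\inf_{\eps>0}\big\{\log N(\eps)+T\eps^2\big\}.
\]

\subsection{The worst-case price of estimation}\label{SS:entropy}

\begin{thm}\label{thm:entropy}
Let $\Theta\subseteq\ell^2(K)$ be compact, and assume \eqref{eq:standing}.
\begin{enumerate}
\item In every market, for every utility satisfying \eqref{eq:RRA} and every $\eps>0$,
\[
\Pi\leq\log N(\eps)+9qsT\eps+\log4.
\]
\item For every $\gamma\neq1$, there is a complete market in which $\Pi_\gamma\geq cD_1-6$, where $c>0$ depends only on $\gamma$.
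\end{enumerate}
In particular, for $\gamma\neq1$,
\[
cD_1-6\leq\worst_\gamma\leq9\max\{2,1/\gamma\}\,D_1+\log4.
\]
\end{thm}

The lower bound is the harder part. The tangent planes of a quadratic function, used for Theorem~\ref{thm:lower}, separate points at distance $\eps$ by only about $sT\eps^2/\rho$. We need a separation of order $sT\eps$, even if $\eps$ is far smaller than $\rho$. The convex function must therefore be adapted to $\Theta$ on all scales between $\eps$ and $\rho$. Lemma~\ref{lem:selection} supplies such a function.

\begin{proof}
(1) Partition $\Theta$ into at most $N(\eps)$ cells of diameter at most $2\eps$. Let $\mu$ be a finitely supported prior that charges $n$ of them. For $\theta$ in its support, let $\mu_\theta$ be $\mu$ conditioned on the cell of $\theta$. Then $w(\theta)\dfn\mu_\theta(\theta)/n$ defines a probability. By Jensen's inequality,
\[
\widehat\mu(\theta)\leq\frac{\mu_\theta(\theta)Z^\theta}{\sum_\eta\mu_\theta(\eta)Z^\eta}\leq N(\eps)\,w(\theta)\exp\Big(\sum_\eta\mu_\theta(\eta)\log\frac{Z^\theta}{Z^\eta}\Big).
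\]
Moreover,
\begin{equation}\label{eq:ratio}
\log\frac{Z^\theta}{Z^\eta}=M^\theta_{f(\theta-\eta)}(T)+\frac12C_{f(\theta-\eta),f(\theta-\eta)}(T).
\end{equation}
For $\eta$ in the cell of $\theta$, the last term is at most $2T\min\{\eps^2,s^2\}\leq2sT\eps$, by \eqref{eq:bounds}. The $\mu_\theta$-average of the martingale terms has quadratic variation at most $4T\eps^2$. It therefore exceeds $8qsT\eps$ with $\prob^\theta$-probability at most $e^{-8q^2\sigma^2}$. Since $q\geq2$, condition \eqref{eq:envelope} holds with $\lambda=\log N(\eps)+9qsT\eps$, and Lemma~\ref{lem:transfer} applies.

(2) Take $c_\gamma$ from Lemma~\ref{lem:design}, and set $c\dfn c_\gamma/1536$ and $n\dfn\lfloor e^{4cD_1}\rfloor$. If $n=1$, then $cD_1-6<0$ and there is nothing to prove. Otherwise, put $\eps\dfn D_1/(2sT)$. By the definition of $D_1$, we have $\log N(\eps)\geq D_1/2\geq\log n$. Thus $\Theta$ contains an $\eps$-separated set of $n$ points.

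Apply Lemma~\ref{lem:selection} with $\delta=1/4$, in the span of these points and after rescaling. It gives $n'\geq n^{1/4}/11$ of the points, and affine functions with Lipschitz constants at most $192/\eps$, such that $\Delta_{ki}\geq1$ for $k\neq i$. Extend the functions to $\ell^2(K)$ by orthogonal projection, and multiply them by $\log n$. Their Lipschitz constants are now at most
\[
192\log n/\eps\leq768\,cD_1/\eps=c_\gamma sT,
\]
and $e^{-\Delta_{ki}}\leq1/n$ for $k\neq i$. Lemma~\ref{lem:design}, with $S=2$, yields a market in which
\[
\Pi_\gamma\geq\log n'-\log12\geq cD_1-\frac14\log2-\log132\geq cD_1-6.\qedhere
\]
\end{proof}

\subsection{Comparison with the loss of growth}

The following benchmark is essentially known from universal coding; see \citet{YB1999} and \citet{Mourtada2023}. We include the short proof in the present setting.

\begin{proposition}\label{prop:growth}
Under \eqref{eq:standing}, it holds that $D_2/16-\log4\leq\worst_1\leq D_2$. If $K$ is finite and $\Theta$ is a ball, then, for an absolute constant $c$,
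\[
\Big|\worst_1-\frac{|K|}2\log\Big(1+\frac{\rho^2T}{|K|}\Big)\Big|\leq c|K|.
\]
\end{proposition}

\begin{proof}
In an unconstrained market, $Z^\theta\in\cX$, and $u(\theta)=\expec^\theta[\log Z^\theta]$ by Jensen's inequality. Let $X$ be the average of $Z^\eta$ over a maximal $\eps$-separated subset of $\Theta$. Then \eqref{eq:ratio} gives $\Pi_1\leq\log N(\eps)+T\eps^2/2$. Both upper bounds follow; for the ball, use \eqref{eq:volume} with $\eps^2=|K|/T$.

For the lower bounds, use \S\ref{SS:framework} with $b=0$, where $\kappa=1$ and $A_{ij}=\exp(-T\norm{\theta_i-\theta_j}^2/8)$. For the ball, apply Lemma~\ref{lem:affinity}, \eqref{eq:volume}, and \eqref{eq:rows} with $\eps^2=8|K|/T$. In general, we may assume $D_2>0$ and set $\eps^2\dfn D_2/(2T)$, so that $\log N(\eps)\geq D_2/2$. Take an $\eps$-separated set of $n=\lfloor e^{D_2/16}\rfloor$ points. Then $\sum_jA_{ij}\leq2$, and Lemma~\ref{lem:affinity} gives the claim.
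\end{proof}

For a fixed ball in a fixed dimension and fixed $s$, we conclude that
\[
\worst_\gamma=\frac{|K|}2\log T+O(1)\quad\text{as }T\to\infty,\qquad\text{for every }\gamma>0.
\]
This agreement between investors can fail when the number of funds is large. In the examples below, $\gamma\neq1$, $s$, and $r\in(0,s/4]$ are fixed, and $T\to\infty$. The symbol $\asymp$ denotes equality up to factors bounded away from zero and infinity.

\begin{exa}[Decaying exposures]
Let $\Theta=\{\theta:\sum_{k\geq1}k^{2\beta}(\theta^k)^2\leq r^2\}$, where $\beta>0$. This describes an ordered list of funds of decreasing importance, or the Fourier coefficients of a smoothly varying exposure. Here $\log N(\eps)\asymp\eps^{-1/\beta}$ as $\eps\to0$ \citep{KT1959}, and so
\[
\worst_1\asymp T^{1/(2\beta+1)},\qquad\worst_\gamma\asymp T^{1/(\beta+1)}.
\]
\end{exa}

\begin{exa}[Many signals and bounded gross exposure]
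Let $|K|=\lceil T^p\rceil$ for a fixed $p\geq1$, and let $\Theta=\{\theta:\sum_k|\theta^k|\leq r\}$. By \citet{Schuett1984}, $\log N(\eps)\asymp\eps^{-2}\log|K|$ for small $\eps\geq|K|^{-1/3}$. Therefore
\[
\worst_1\asymp(T\log|K|)^{1/2},\qquad\worst_\gamma\asymp T^{2/3}(\log|K|)^{1/3}.
\]
\end{exa}

\begin{exa}[Vanishing loss of growth]
Let $|K|=\lceil T^{1/4}\rceil$, and let $\Theta$ be a ball of diameter $\rho=T^{-3/4}$. Then $N(\eps)=1$ for $\eps>\rho$, and $N(\eps)\geq2^{|K|}$ for $\eps\leq\rho/4$. Hence $\worst_1\leq T^{-1/2}$, while $\worst_\gamma\asymp T^{1/4}$. The loss of growth vanishes in every unconstrained market, yet the worst-case price for every other power utility diverges.
\end{exa}

\section{Conclusion}\label{S:conclusion}

In markets with bounded Sharpe ratios and fund covariances, and with a fixed compact set of exposures to finitely many funds, estimation costs at most $(|K|/2)\log T+O(1)$ for every investor whose relative risk aversion is bounded away from zero. For general compact sets of exposures, we have identified the worst-case price for power utility up to constants. It trades metric entropy against the first power of the approximation error, except for the logarithm, where the second power appears.

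Several questions remain. Our strategies depend on the horizon, and their weights solve a minimax problem; explicit weights would be useful. It would also be of interest to characterise the price in a given market, and to learn whether the gap between $\Pi_1$ and $\Pi_\gamma$ is large in empirically calibrated models with many funds.

\appendix

\section{Technical results}\label{A:technical}

\subsection{An auxiliary lemma for Section~\ref{S:funds}}

The following lemma shows that one probability dominates all relevant posterior laws, with a constant that does not depend on the prior.

\begin{lemma}\label{lem:envelope}
Let $\rho,L,T>0$, and let $\mu$ be a finitely supported probability on $\{\theta\in\Real^d:\norm\theta\leq\rho\}$. There is a probability $w$ on the support of $\mu$ such that
\[
\frac{\mu(\theta)\exp(\theta^*\xi-\theta^*\Gamma\theta/2)}{\sum_\eta\mu(\eta)\exp(\eta^*\xi-\eta^*\Gamma\eta/2)}\leq e^d\bigg(1+2\sqrt{\frac{\rho L+\rho^2T}d}\bigg)^dw(\theta)
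\]
for all $\theta$ in the support, all $\xi\in\Real^d$ with $\norm\xi\leq L$, and all symmetric $\Gamma$ with $0\leq\Gamma\leq T\,\id$.
\end{lemma}

\begin{proof}
Write the left-hand side as $\mu(\theta)e^{\varphi(\theta)}$, where $\varphi$ is the quadratic function determined by $(\xi,\Gamma)$, including the normalising constant. For each $\theta$ in the support, choose by compactness a pair $(\xi_\theta,\Gamma_\theta)$ that maximises $\varphi(\theta)$, and call the resulting function $\varphi_\theta$. We take $w(\theta)$ proportional to $\mu(\theta)e^{\varphi_\theta(\theta)}$. It remains to bound $\sum_\theta\mu(\theta)e^{\varphi_\theta(\theta)}$.

Put $\Delta(\theta,\eta)\dfn\varphi_\eta(\eta)-\varphi_\theta(\eta)\geq0$ and $v_\theta\dfn\nabla\varphi_\theta(\theta)=\xi_\theta-\Gamma_\theta\theta$. Taylor's formula gives
\[
\varphi_\theta(\theta)-\varphi_\theta(\eta)\leq v_\theta^*(\theta-\eta)+T\norm{\theta-\eta}^2/2.
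\]
Set $\tau\dfn T+L/\rho$ and $z_\theta\dfn v_\theta+(T+\tau)\theta$. Adding the last inequality to its counterpart with $\theta$ and $\eta$ exchanged, we obtain
\begin{equation}\label{eq:Minty}
\Delta(\theta,\eta)+\Delta(\eta,\theta)\leq(z_\theta-z_\eta)^*(\theta-\eta)-\tau\norm{\theta-\eta}^2\leq\frac{\norm{z_\theta-z_\eta}^2}{4\tau}.
\end{equation}
Since $z_\theta=\xi_\theta+(T\,\id-\Gamma_\theta)\theta+\tau\theta$, we have $\norm{z_\theta}\leq2\tau\rho$. Choose a maximal subset $\Theta_1$ of the support on which the points $z_\theta$ have pairwise distances at least $2\sqrt{\tau d}$. Comparing volumes gives $|\Theta_1|\leq(1+2\rho\sqrt{\tau/d})^d$. By maximality and \eqref{eq:Minty}, each $\eta$ in the support has some $\theta\in\Theta_1$ with $\Delta(\theta,\eta)\leq d$. Hence
\[
\sum_\eta\mu(\eta)e^{\varphi_\eta(\eta)}\leq e^d\sum_{\theta\in\Theta_1}\sum_\eta\mu(\eta)e^{\varphi_\theta(\eta)}=e^d|\Theta_1|.
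\]
As $\tau\rho^2=\rho L+\rho^2T$, this is the required bound.
\end{proof}

\subsection{An auxiliary lemma for \S\ref{SS:entropy}}

Let $\mathcal N$ be the standard Gaussian law on $\Real^d$, let $\Ent$ denote relative entropy with respect to $\mathcal N$, and let $W_2$ be the quadratic Wasserstein distance. We use the following form of the functional Santal\'o inequality \citep[Theorem~1.1]{Fathi2018}: if $\chi$ and $\chi'$ are probabilities on $\Real^d$ and $\chi$ has mean zero, then
\begin{equation}\label{eq:Fathi}
W_2(\chi,\chi')^2\leq2\,\Ent(\chi)+2\,\Ent(\chi').
\end{equation}

\begin{lemma}\label{lem:selection}
Let $\delta\in(0,1/2)$ and $n\geq2$, and let $\theta_1,\dots,\theta_n\in\Real^d$ have pairwise distances at least one. There are a set $\mathcal J\subseteq\{1,\dots,n\}$ with $|\mathcal J|\geq n^{1/2-\delta}/11$, and affine functions $(a_k;\,k\in\mathcal J)$ with Lipschitz constants at most $12/\delta^2$, such that
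\[
a_i(\theta_i)\geq a_k(\theta_i)+1\qquad\text{for all distinct }i,k\in\mathcal J.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a soft partition of Gaussian space.} Put $x_i\dfn4\sqrt{\log n}\,\theta_i/\delta$. For $\beta\in\Real^n$, define
\[
\phi(y)\dfn\log\sum_je^{x_j^*y-\beta_j},\qquad p_i(y)\dfn e^{x_i^*y-\beta_i-\phi(y)},\qquad y\in\Real^d.
\]
Choose $\beta$ to minimise $\int\phi\,\ud\mathcal N$ subject to $\sum_j\beta_j=0$. A minimiser exists because $\int\phi\,\ud\mathcal N\geq\max_j(-\beta_j)$. The first-order conditions say that $\int p_i\,\ud\mathcal N=1/n$ for all $i$. Thus the measures $\ud\chi_i\dfn np_i\,\ud\mathcal N$ are probabilities, and their average is $\mathcal N$.

Let $y_i$ be the mean of $\chi_i$, and let $\overline\chi_i$ be the centred translate of $\chi_i$. Set
\[
H_i\dfn-\int\log p_i\,\ud\chi_i\geq0,\qquad H\dfn\frac1n\sum_iH_i=-\int\sum_jp_j\log p_j\,\ud\mathcal N\leq\log n.
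\]
Then
\begin{equation}\label{eq:centred}
0\leq\Ent(\overline\chi_i)=\Ent(\chi_i)-\norm{y_i}^2/2=\log n-H_i-\norm{y_i}^2/2.
\end{equation}
In particular, $\norm{y_i}^2\leq2\log n$. Also, $\nabla\phi=\sum_jp_jx_j$, and Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
y_i=n\int\nabla p_i\,\ud\mathcal N=\int(x_i-\nabla\phi)\,\ud\chi_i.
\end{equation}

\emph{Step 2: an entropy estimate.} We show that
\begin{equation}\label{eq:half}
H\leq\frac{1+\delta}2\log n+1.
\end{equation}
Fix an index $i$ and a point $y\in\Real^d$. Let $J$ be a random index with law $(p_j(y))_j$, let $G$ be independent of $J$ with law $\mathcal N$, and put $\Xi\dfn\delta x_J+G$. The points $\delta x_j$ have pairwise distances at least $4\sqrt{\log n}$. Choosing the one nearest to $\Xi$ therefore recovers $J$ except with probability at most $ne^{-2\log n}=1/n$. By Fano's inequality, the conditional entropy of $J$ given $\Xi$ is at most $\log2+(\log n)/n\leq2$. So their mutual information satisfies
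\begin{equation}\label{eq:Fano}
\mathcal I(J;\Xi)\geq-\sum_jp_j(y)\log p_j(y)-2.
\end{equation}
By the chain rule for relative entropy, the law $\chi'$ of $\Xi$ has
\[
\Ent(\chi')=\frac{\delta^2}2\,\expec\big[\norm{x_J}^2\big]-\mathcal I(J;\Xi).
\]
Extend the probability space to carry a random vector $Y$ with law $\chi_i$, such that $(Y-y_i,\Xi)$ is an optimal coupling of $\overline\chi_i$ and $\chi'$. Expanding the square and using $\expec[x_J^*G]=0$, we get
\begin{align*}
W_2(\overline\chi_i,\chi')^2&=\expec\big[\norm{\delta x_J+(G-Y+y_i)}^2\big]\\
&\geq\delta^2\,\expec\big[\norm{x_J}^2\big]-2\delta\,\expec[x_J^*(Y-y_i)].
\end{align*}
Inequality \eqref{eq:Fathi} now yields
\begin{equation}\label{eq:info}
\mathcal I(J;\Xi)\leq\Ent(\overline\chi_i)+\delta\,\expec[x_J^*(Y-y_i)].
\end{equation}
To bound the last term, note that $x_J^*Y\leq\beta_J+\phi(Y)$, that $\expec[\phi(Y)]=x_i^*y_i-\beta_i+H_i$, and that $\expec[x_J]=\nabla\phi(y)$. Thus
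\begin{equation}\label{eq:cov}
\expec[x_J^*(Y-y_i)]\leq\sum_jp_j(y)\beta_j-\beta_i+H_i+(x_i-\nabla\phi(y))^*y_i.
\end{equation}

Together, \eqref{eq:Fano}, \eqref{eq:info}, and \eqref{eq:cov} give an inequality between explicit functions of $(i,y)$. Integrate it in $y$ against $\chi_i$, and average over $i$. The terms containing $\beta$ vanish, because $\int p_j\,\ud\mathcal N=1/n$ and $\sum_j\beta_j=0$. Using \eqref{eq:centred} and \eqref{eq:parts}, we arrive at
\[
H-2\leq\log n-H+\delta H-\Big(\frac12-\delta\Big)\frac1n\sum_i\norm{y_i}^2.
\]
Since $\delta<1/2$ and $H\leq\log n$, this proves \eqref{eq:half}.

\emph{Step 3: selection.} Each $\log p_i$ is concave, so $p_i(y_i)\geq e^{-H_i}$. By Jensen's inequality and \eqref{eq:half},
\[
\Sigma\dfn\sum_ip_i(y_i)\geq ne^{-H}\geq n^{(1-\delta)/2}/e.
\]
Say that $k$ \emph{blocks} $i$ if $p_i(y_k)>n^{-\delta/2}p_i(y_i)$. Every index blocks itself. Draw indices independently, with probabilities $p_i(y_i)/\Sigma$. Since $\sum_ip_i(y_k)=1$, any fixed $k$ blocks a given draw with probability at most $r\dfn n^{\delta/2}/\Sigma$.

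Make $l\dfn\lceil1/(2r)\rceil$ draws, and discard each one that is blocked by another. The expected number that remain is at least
\[
l\big(1-(l-1)r\big)\geq\frac l2\geq\frac1{4r}\geq\frac{n^{1/2-\delta}}{4e}\geq\frac{n^{1/2-\delta}}{11}.
\]
The remaining indices are distinct, and none blocks another. Let $\mathcal J$ consist of them, for an outcome in which at least this many remain. Define
\[
a_k(\theta)\dfn\frac2{\delta\log n}\Big(\frac{4\sqrt{\log n}}\delta\,\theta^*y_k-\phi(y_k)\Big),\qquad k\in\mathcal J.
\]
Because $\norm{y_k}^2\leq2\log n$, the Lipschitz constant of $a_k$ is at most $8\sqrt2/\delta^2\leq12/\delta^2$. Finally, for distinct $i,k\in\mathcal J$,
\[
a_i(\theta_i)-a_k(\theta_i)=\frac2{\delta\log n}\log\frac{p_i(y_i)}{p_i(y_k)}\geq1.\qedhere
\]
\end{proof}

\begin{remark}
The exponent $1/2$ cannot be increased. Take the points $1,\dots,n$ on the real line, and affine functions with Lipschitz constants at most $c$. If two consecutive selected points are at distance $t$, their slopes must increase by at least $2/t$. The Cauchy--Schwarz inequality then gives $|\mathcal J|\leq1+\sqrt{cn}$.
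\end{remark}

\end{document}
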